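\documentclass[aps,preprint]{revtex4}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Storage Capacity of Three-dimensional Diluted Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the equilibrium storage capacity of a Hopfield network with
synapses of bounded length in dimension $d\ge3$.
Every lattice site carries a column of $N$ neurons.
A neuron has on average $C$ random symmetric synapses. A fixed positive
fraction of them, at most one half, lead to adjacent columns, and the
others stay in its own column.
The Hebb rule stores $p$ independent binary patterns.
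We send the volume to infinity first, and then let $C\to\infty$ with
$p/C\to\alpha\in(0,\infty)$ and $N\gg C\log C$.
At every temperature $T>0$ the retrieval overlap converges to its
mean-field value, which is positive exactly when $\alpha<1$ and $T<1$.
The critical load is therefore $\alpha_c=1$ for all $0<T<1$, and below it
the network has long-range order at large finite $C$ and $N$.
For Gaussian patterns in three dimensions, the overlap tends to zero in
the same limit.
\end{abstract}

\maketitle

\section{Introduction}
In the Hopfield model \cite{Hopfield}, $p$ patterns are written into the
couplings of an Ising system by the Hebb rule, and a pattern is recalled
when the system orders along it.
The theory of its storage capacity was developed for networks without
geometry. These are either fully connected \cite{AGS,Newman,Ali} or diluted
without regard to distance \cite{DGZ,WS,BG}.
For strong symmetric dilution with $C$ synapses per neuron, Watkin and
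Sherrington \cite{WS} reduced the model by the replica method to the
Sherrington-Kirkpatrick (SK) model with a ferromagnetic coupling.
Toulouse's vertical phase boundary \cite{Toulouse} then gives the
capacity $p_c\simeq C$.

Much less is understood when the synapses are short.
Nishimori, Whyte and Sherrington \cite{NWS} obtained qualitative phase
diagrams for finite-dimensional networks and left the value of $p_c$ open.
Koyama \cite{Koyama} argued from exact energies and simulations that the
square lattice has no retrieval phase for $p\ge3$. He compared this with
the proportionality between capacity and connectivity in diluted networks,
and concluded that spatial structure strongly limits capacity.
The closest rigorous results known to us are those of Bovier, Gayrard and
Picco on the Kac-Hopfield model \cite{BGP}. They concern the limit of
infinite range and the overlap profiles in one dimension, and do not give
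long-range order.

We ask how much capacity is lost by embedding a network in space.
For a lattice of large, sparsely wired columns storing independent binary
patterns, we prove that in dimension $d\ge3$ the loss vanishes to leading
order in the connectivity.
The equilibrium overlap converges to its mean-field value at every
fixed load and positive temperature, and the critical load is one.
To our knowledge, the critical load had not been found exactly for any
finite-dimensional Hopfield network with an extensive number of patterns.

Convergence of the free energy to its mean-field value, in the manner of
Franz and Toninelli \cite{FT}, yields only local order.
Three obstacles separate it from long-range order.
The interference between patterns is a spin glass, so we have no control of
the decay of boundary effects.
No symmetry of the spins maps one pattern to another, so the disorder acts
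as a random field \cite{IM,AW}.
Finally, the number of competing phases diverges.
Our main tool is to \emph{sort} the patterns in each column near a domain
wall according to their overlaps with the current state. This relabelling
hardly changes the spin-glass energy. It either lowers the remaining energy
or exposes a local defect of small weight.
Transforming the disorder within a Peierls argument is an idea of Ding and
Zhuang \cite{DZ}. As they do, we estimate its cost by the coarse graining
of Fisher, Fr\"ohlich and Spencer \cite{FFS}.

Section~\ref{sec:def} defines the network.
Section~\ref{sec:phase} reviews the mean-field phase diagram and states
the theorems, which are proved case by case in Sec.~\ref{sec:analysis}.
Section~\ref{sec:concl} discusses their scope.

\section{Definition of the system}\label{sec:def}
Let $\Lambda=\{1,\dots,L\}^d$, where $L$ is a power of two.
Each site $x$ carries a column $V_x$ of $N$ neurons with states $S_i=\pm1$.
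Fix $0<\kappa\le1/(4d)$. Put $w_{xy}=\kappa$ for nearest neighbors,
$w_{xx}=1-2d\kappa$, and $w_{xy}=0$ otherwise.
Distinct neurons $i\in V_x$ and $j\in V_y$ are joined by a synapse with
probability $\pi_{ij}=Cw_{xy}/N$, independently for different pairs.
We write $A_{ij}=A_{ji}\in\{0,1\}$ for its indicator and set
$A_{ii}=\pi_{ii}=0$.
The vectors $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ are uniform on $\{\pm1\}^p$,
independent of each other and of $A$. The Hamiltonian is
\begin{equation}
 H=-\sum_{i<j}J_{ij}S_iS_j,\qquad J_{ij}=\frac{A_{ij}}{C}\,\xi_i\cdot\xi_j ,
\end{equation}
with free boundary conditions. Its partition function at temperature
$T=1/\beta$ is $Z$.
The local and global overlaps are the vectors
\begin{equation}
 m_x=\frac1N\sum_{i\in V_x}\xi_iS_i,\qquad
 M=\frac1{|\Lambda|}\sum_{x\in\Lambda}m_x
\end{equation}
in $\mathbb{R}^p$. We write $|\cdot|$ for their Euclidean norm and
$\cE=\{\pm e_1,\dots,\pm e_p\}$ for the signed coordinate vectors.

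To select the first pattern, add $-h\sum_i\xi_i^1S_i$ to $H$. Denote the
resulting partition function and thermal average by $Z_h$ and
$\langle\cdot\rangle_h$. The retrieval overlap is
\begin{equation}
 m_R=\lim_{h\downarrow0}\,\liminf_{L\to\infty}\E\langle M^1\rangle_h ,
\end{equation}
where $\E$ averages over patterns and synapses.
It is defined at fixed $N$, $C$ and $p$, and by symmetry it is the same for
every pattern. We study it along any sequence with
\begin{equation}
 C\to\infty,\qquad \frac pC\to\alpha\in(0,\infty),\qquad
 \frac{N}{C\log C}\to\infty . \label{eq:limit}
\end{equation}

The symbol $o(\cdot)$ refers to this limit, with all auxiliary parameters
fixed. An event holds \emph{with high probability} (w.h.p.) if its
probability tends to one, uniformly in $L$ and in its location.
The positive constants $K$ and $c$ may change from line to line. They depend
only on $d,\kappa,\alpha,T$ unless we indicate otherwise.

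\section{Phase diagram}\label{sec:phase}
We first recall the mean-field theory. Put $b=\beta\sqrt\alpha$.
For a probability measure $\nu$ on $[0,1]$, let $\Phi_\nu(t,z)$ solve
\begin{equation}
 \partial_t\Phi+\frac{b^2}{2}\left(\Phi''+\nu[0,t]\,\Phi'^2\right)=0,
 \qquad \Phi(1,z)=\log\cosh z , \label{eq:pde}
\end{equation}
where primes are derivatives in $z$. Define
\[
 P_\nu(z)=\log2+\Phi_\nu(0,z)-\frac{b^2}{2}\int_0^1t\,\nu[0,t]\,dt,
 \qquad P(z)=\min_\nu P_\nu(z).
\]
We use three known facts.

(P1) $P(z)$ is the limit of $N^{-1}\E\log Z$ for the SK model at inverse
temperature $b$ with the term $z\sum_iS_i$ in the exponent
\cite{Guerra,Talagrand}. The minimizer $\nu_z$ is unique \cite{ACunique}.

(P2) $\Phi_\nu$ is even, convex and smooth in $z$. Its $z$-derivatives are
bounded, with $|\Phi_\nu'|\le1$. The function and these derivatives converge
uniformly when $\nu$ converges weakly \cite{ACprop}; see also
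Proposition 2.1 of \cite{Lopatto}.

(P3) $P''_{\nu_0}(0)=\min(1,1/b)$.
For $b\le1$ this holds because $\nu_0=\delta_0$.
For $b>1$, Lopatto proved that the support of $\nu_0$ is an interval
$[0,q]$ with $q>0$ (Theorem 1.1 of \cite{Lopatto}).
The self-consistency function equals the identity on the support, and its
derivative at zero is $b^2P''_{\nu_0}(0)^2$ (Theorem 5 and Proposition 3 of
\cite{ACprop}). This gives the formula.

The variational problem in the next lemma is that of the SK model with a
ferromagnetic coupling \cite{Chen}. Its vertical boundary was deduced from
Lopatto's theorem by Pei \cite{Pei}. We need a slightly more precise form.

\begin{lemma}\label{lem:mf}
The function $P(\beta s)-\beta s^2/2$ has a unique maximizer $s_*$ on
$[0,\infty)$. It satisfies $s_*\le1$, and $s_*>0$ if and only if $\alpha<1$
and $T<1$. With $\nu_*=\nu_{\beta s_*}$, the function
$f(s)=P_{\nu_*}(\beta s)-\beta s^2/2$ attains its maximum exactly at
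$\pm s_*$.
\end{lemma}

\begin{pf}
We first show that $P_\nu'''(z)<0$ for $z>0$; the weak inequality is in
\cite{Lopatto}. For finitely supported $\nu$, let
$dX_t=b^2\nu[0,t]\Phi'(t,X_t)\,dt+b\,dW_t$ with $X_0=z$.
Differentiating Eq.~(\ref{eq:pde}) three times shows that
\[
 \Phi'''(t,X_t)\exp\Big(3b^2\int_0^t\nu[0,s]\,\Phi''(s,X_s)\,ds\Big)
\]
is a bounded martingale. Stop it when $X$ reaches zero, where $\Phi'''$
vanishes. The exponential is at least one, $\Phi'''(1,\cdot)<0$ on
$(0,\infty)$, and the drift is bounded by $b^2$. Hence
$P_\nu'''(z)\le-c(z)<0$ uniformly in $\nu$. By (P2) this extends to all
$\nu$.

It follows that $\chi_\nu(z)=P_\nu'(z)/z$, with $\chi_\nu(0)=P_\nu''(0)$,
is strictly decreasing for $z\ge0$. It is jointly continuous in $(\nu,z)$
and at most $1/z$. By uniqueness and compactness, $\nu_z$ is continuous in
$z$. By (P3), $\beta\chi_{\nu_0}(0)=\min(\beta,\alpha^{-1/2})$.
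If this number is at most one, put $s_*=0$. Otherwise the intermediate value
theorem gives $s_*\in(0,1]$ with $\beta\chi_{\nu_{\beta s_*}}(\beta s_*)=1$.
In both cases $f'(s)=\beta s\,[\beta\chi_{\nu_*}(\beta s)-1]$ shows that
$f$ is maximal exactly at $\pm s_*$. Finally, $P\le P_{\nu_*}$ with equality
at $\beta s_*$.
\end{pf}

Our main result is that this phase diagram holds on the lattice.

\begin{theorem}\label{th:main}
Let $d\ge3$, $0<\kappa\le1/(4d)$ and $T>0$. In the limit (\ref{eq:limit}),
\[
 m_R\to s_* ,
\]
which is positive if and only if $\alpha<1$ and $T<1$.
In that region the network orders along a single pattern also at $h=0$.
More precisely, fix $\eps>0$ and consider the event that, for some
$v\in\cE$, all but $\eps|\Lambda|$ sites satisfy $|m_x-s_*v|\le\eps$.
The lower limit as $L\to\infty$ of its mean Gibbs probability tends to one
in the limit (\ref{eq:limit}).
\end{theorem}

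In particular, if $\alpha<1$ and $0<T<1$, every network far enough along
the sequence has $m_R>0$, with $N$, $C$ and $p$ finite.
The conclusion depends on the law of the patterns beyond its first two
moments.

\begin{theorem}\label{th:gauss}
Let $d\le3$, $0<\kappa\le1/(4d)$ and $T>0$. If the $\xi_i^\mu$ are instead
independent standard Gaussian variables, then $m_R\to0$ in the limit
(\ref{eq:limit}).
\end{theorem}

\section{Analysis of the system}\label{sec:analysis}
The patterns are binary until Sec.~\ref{sec:gauss}.

\subsection{The network in a finite cube}
Put $X_{ij}=(A_{ij}-\pi_{ij})\,\xi_i\cdot\xi_j/C$. Up to a constant that
depends on neither spins nor patterns,
\begin{equation}
 -H=\frac N2\sum_{x,y}w_{xy}\,m_x\cdot m_y+\sum_{i<j}X_{ij}S_iS_j .
 \label{eq:split}
\end{equation}
For a matrix $J$ and sets of neurons $B,B'$, let $\|J\|_{B,B'}$ be the
maximum of $\sum_{i\in B,j\in B'}J_{ij}s_is_j'$ over $s_i,s'_j\in[-1,1]$.

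\begin{lemma}\label{lem:norm}
Fix $t\in(0,1]$. Let $B,B'$ be equal or disjoint deterministic sets of
$(1+o(1))tN$ neurons, each contained in a column. Then w.h.p.
\begin{equation}
 \Big\|\frac1{|B|}\sum_{i\in B}\xi_i\xi_i^{\sf T}-I\Big\|_{\rm op}\le\frac14,
 \qquad \|J\|_{B,B'}\le Kt^{3/2}N, \label{eq:norm}
\end{equation}
with $K$ independent of $t$. For $B=V_x$, the first bound gives
$|m_x|^2\le5/4$ in every state.
\end{lemma}

\begin{pf}
The first bound is the standard estimate for a sample covariance matrix
with $p=o(|B|)$ \cite{Vershynin}. It shows that
$\|J-X\|_{B,B'}\le2t^2N+p$.
For $X$, treat the terms with $i<j$ and with $i>j$ separately.
Put $y_{ij}=\xi_i\cdot\xi_j/C$ and $\lambda=t^{-1/2}$, and let $\E_A$
average over the synapses only. For all signs $s_i,s'_j$,
\[
 \log\E_A\exp\Big(\lambda\sum_{i<j}X_{ij}s_is_j'\Big)
 \le\frac{\lambda^2}{N}\sum_{i<j}Cy_{ij}^2e^{\lambda|y_{ij}|}.
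\]
The terms of the last sum are pairwise independent, with mean
$\alpha+o(1)$ and bounded variance. So the right side is at most
$2\alpha tN$ w.h.p. Markov's inequality and a union bound over the
$2^{|B|+|B'|}$ choices of signs finish the proof.
\end{pf}

Call a cube $Q\subset\Lambda$ \emph{$\eps$-impure} if more than $\eps|Q|$
of its sites satisfy ${\rm dist}(m_x,s_*\cE)>\eps$.

\begin{lemma}\label{lem:bulk}
For every $\eps\in(0,1)$ there are $c(\eps)>0$ and $\ell(\eps)$ with the
following property. Let $Q$ be a cube of fixed side $\ell\ge\ell(\eps)$.
Then w.h.p., for every state of the neurons outside $Q$, the conditional
Gibbs probability that $Q$ is $\eps$-impure is at most $e^{-c(\eps)N|Q|}$.
\end{lemma}

\begin{pf}
By Lemma~\ref{lem:norm}, the synapses leaving $Q$ contribute at most
$KN\ell^{d-1}$ to the energy. We remove them and use Eq.~(\ref{eq:split}).
Let $F$ be the logarithm of the partition function of $Q$, summed either
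over all states or over the impure ones. Both sets of states are
independent of $A$, and we may assume that the second is nonempty.

\emph{Gaussian noise.} Condition on the patterns.
The Efron-Stein inequality bounds the variance of $F$ by
$K\sum\E_AX_{ij}^2$, whose mean is $O(N)$. Hence $F=\E_AF+o(N)$ w.h.p.
Replace the $X_{ij}$ one at a time by Gaussian variables of the same
variance, as in \cite{CH,DMS}. The third derivatives of $F$ are bounded, so
$\E_AF$ changes by at most $K\sum\E_A|X_{ij}|^3$. This has mean
$O(N/\sqrt C)$.

The variances are $(1-\pi_{ij})w_{xy}(\xi_i\cdot\xi_j)^2/(CN)$.
Consider the matrix with zero diagonal and entries
\[
 D_{ij}=\frac{(\xi_i\cdot\xi_j)^2}{p}-1
 =\frac2p\sum_{\mu<\mu'}\xi_i^\mu\xi_i^{\mu'}\xi_j^\mu\xi_j^{\mu'} .
\]
It satisfies $\E\,{\rm tr}D^4=O(N^4/p^2+N^3)$, so
$\|D\|_{\rm op}=o(N)$ w.h.p. Changing the variances to $\alpha w_{xy}/N$
thus changes the covariance of the energy uniformly by $o(N)$. By Gaussian
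interpolation, the mean of $F$ also changes by $o(N)$.

Finally, increase the diagonal of $w$ on the boundary of $Q$ so that all
rows sum to one, and call the result $w'$. Using $w'$ in both terms of
Eq.~(\ref{eq:split}) changes the mean of $F$ by at most $KN\ell^{d-1}$.
Since $\kappa\le1/(4d)$, we have $0\le w'\le I$ as quadratic forms.

\emph{Interpolation bounds.} Up to a centered term independent of $S$, the
noise in the exponent is now a Gaussian field $\mathcal H(S)$ with covariance
$\frac12b^2N\sum w'_{xy}q_xq_y$, where $q_x=N^{-1}\sum_{i\in V_x}S_iS_i'$.
For deterministic $z_i$, the quantity
$\Psi=\E\log\sum_S\exp(\mathcal H(S)+\sum_iz_iS_i)$ satisfies
\begin{equation}
 \Psi\le\sum_iP_{\nu_*}(z_i),\qquad
 \Psi\ge N|Q|P(z)-o(N)\quad\text{if all }|z_i|=z. \label{eq:guerra}
\end{equation}
These are the two bounds used for Kac spin glasses in \cite{FT}.
The first is Guerra's interpolation \cite{Guerra}, with the same trial
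measure in every column. Its remainder is an average of
$-\frac14b^2N\sum w'_{xy}(q_x-q)(q_y-q)\le0$, where $q$ is the trial
overlap. The second is the comparison \cite{GT} with independent SK models
in the columns. It applies because $\sum w'_{xy}q_xq_y\le\sum q_x^2$, with
equality when $S=S'$. A gauge transformation removes the signs of the $z_i$.

\emph{All states.} From $w'\ge0$ we get
$\frac12\sum w'_{xy}m_x\cdot m_y\ge\sum_x(s_*m_x^1-s_*^2/2)$.
By Eq.~(\ref{eq:guerra}), the mean of $F$ is at least $N|Q|f(s_*)-o(N)$.

\emph{Impure states.} Take a $\delta$-net, $\delta\le\eps/2$, of the ball
of radius $2$ in $\mathbb R^p$. It can be chosen with $(K/\delta)^p=e^{o(N)}$
points. If $a_x$ is a net point within $\delta$ of $m_x$, then
\[
 \frac12\sum w'_{xy}m_x\cdot m_y\le\frac12\sum_x|m_x|^2
 \le\sum_x\Big(a_x\cdot m_x-\frac{|a_x|^2}2+\frac{\delta^2}2\Big).
\]
For each profile $(a_x)$, apply Eq.~(\ref{eq:guerra}) with
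$z_i=\beta\xi_i\cdot a_x$. By Gaussian concentration, summing over the
$e^{o(N)}$ profiles costs $o(N)$.
The variables $P_{\nu_*}(\beta\xi_i\cdot a)$ are independent in $i$ and
uniformly sub-Gaussian. So w.h.p.\ their column averages are within $o(1)$
of their means, for all net points at once.
Since $\E(\xi\cdot a)^2=|a|^2$, the mean of $F$ is at most
\[
 N\max_{(a_x)}\sum_x\E f(\xi\cdot a_x)+\beta\delta^2N|Q|+o(N).
\]
Here the maximum is over profiles with at least $\eps|Q|$ points at
distance at least $\eps/2$ from $s_*\cE$.

Every term is at most $f(s_*)$. For the distant points it is at most
$f(s_*)-c'(\eps)$, uniformly in $p$.
Indeed, otherwise Lemma~\ref{lem:mf} would give a sequence of distant points
$a$ with $|\xi\cdot a|\to s_*$ in probability. The eighth moments are
bounded, so
\[
 |a|\to s_*,\qquad
 {\rm Var}\big((\xi\cdot a)^2\big)=2\Big(|a|^4-\sum_\mu(a^\mu)^4\Big)\to0 .
\]
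Then $\max_\mu|a^\mu|\to s_*$ and ${\rm dist}(a,s_*\cE)\to0$, a
contradiction. Now compare the two values of $F$, taking $\delta$ small and
$\ell$ large.
\end{pf}

\subsection{The case of $\alpha\ge1$ or $T\ge1$}
Tile $\Lambda$ by dyadic cubes to which Lemma~\ref{lem:bulk} applies.
The field $h$ increases a conditional probability in such a cube by a factor
of at most $e^{2\beta hN|Q|}$. For $h\le c(\eps)/(4\beta)$, each cube is
therefore $\eps$-impure with mean probability $o(1)$.
Since $|m_x^1|\le1$, we get $\E\langle M^1\rangle_h\le s_*+2\eps+o(1)$,
uniformly in large $L$. Thus for all $\alpha$ and $T$,
\begin{equation}
 \limsup m_R\le s_* . \label{eq:upper}
\end{equation}
Spin-flip symmetry and convexity in $h$ give $m_R\ge0$. This proves
Theorem~\ref{th:main} when $s_*=0$.

\subsection{The case of $\alpha<1$ and $T<1$}
Now $s_*>0$. We set $h=0$ until the last step, and prepare the Peierls
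argument with three lemmas.

\subsubsection{Relabelling the patterns}
Let $\cG_k$ be the set of signed permutation matrices that fix all but at
most $k$ of the vectors $e_\mu$. It has at most $(2p)^{2k}$ elements.
A \emph{twist} is a family $\bg=(g_x)\in\cG_k^\Lambda$. It replaces $\xi_i$
by $g_x\xi_i$ for $i\in V_x$, and so defines $J^\bg$, $H^\bg$ and $Z^\bg$.
The symbol $m_x$ always refers to the original patterns.
A lattice bond $\langle xy\rangle$ is \emph{twisted} if $g_x\ne g_y$.
Only couplings across twisted bonds change, and on each such bond at most
$2k$ coordinates are involved. Hence Eq.~(\ref{eq:split}) gives
\begin{equation}
 \Big|H-H^\bg-\kappa N\sum_{\langle xy\rangle}
 (g_xm_x\cdot g_ym_y-m_x\cdot m_y)\Big|
 \le4kN\sum_{\langle xy\rangle\ {\rm twisted}}Y_{xy}, \label{eq:twist}
\end{equation}
where $Y_{xy}=\|A-\pi\|_{V_x,V_y}/(CN)$.
The $Y_{xy}$ are independent. Summing the exponential moments over the
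$4^N$ choices of signs gives
\begin{equation}
 \E\exp(\sqrt C\,NY_{xy})\le e^{KN}. \label{eq:Y}
\end{equation}
In particular $Y_{xy}\le K/\sqrt C$ w.h.p.

\begin{lemma}\label{lem:chain}
Let $d\ge3$, and fix $k$, $\delta>0$ and $x_0\in\Lambda$. The following
holds w.h.p.\ for all connected sets $D\subset\Lambda$ containing $x_0$.
The sum of $Y_{xy}$ over the bonds meeting $D$ is at most $\delta|D|$.
Moreover, every $\bg\in\cG_k^\Lambda$ whose twisted bonds all meet $D$
satisfies
\[
 \log Z^\bg\le\log Z+\delta N|D| .
\]
\end{lemma}

\begin{pf}
There are at most $K^n$ sets $D$ of size $n$, so the first claim follows
from Eq.~(\ref{eq:Y}).

Let two deterministic twists $\bg,\bg'$ differ on at most $n'$ columns.
Condition on the patterns of the other columns and on the synapses among
them. Then $\log Z^\bg$ and $\log Z^{\bg'}$ have the same conditional law.
Changing one synapse changes $\log Z^\bg$ by at most $\beta p/C\le K$.
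Reveal the remaining synapses one at a time, with all patterns fixed.
For $|\lambda|\le1$, the centered logarithmic moment generating function is
then at most $K\lambda^2\sum\pi_{ij}\le K\lambda^2CNn'$.
The average over these synapses depends on at most $pNn'$ remaining pattern
bits, and changing one bit changes it by at most $2\beta$.
The bounded difference inequality gives a contribution of the same size.
Therefore
\begin{equation}
 \PP\big(\log Z^\bg-\log Z^{\bg'}>s\big)
 \le\exp\Big(-\frac{s^2}{KCNn'}\Big),\qquad 0\le s\le CNn'. \label{eq:tail}
\end{equation}

Let $|D|=n$ and let $\bg$ be as in the statement. It has at most $2dn$
twisted bonds. Define $\bg^{(j)}$ by giving each dyadic cube of side $2^j$
a most frequent value of $\bg$ in that cube. Then $\bg^{(0)}=\bg$. The last
twist in this sequence is constant, so its partition function is $Z$.

In a cube $Q$ of side $2^j$, the number of sites where $\bg\ne\bg^{(j)}$ is
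at most $|Q|^{-1}\#\{(x,y)\in Q^2:g_x\ne g_y\}$.
Join $x$ to $y$ by changing one coordinate after another. Each bond is used
by at most $2^j|Q|$ of these paths. Hence $\bg\ne\bg^{(j)}$ at no more than
$2dn2^j$ sites of $\Lambda$, and $\bg^{(j)}\ne\bg^{(j+1)}$ at no more than
$6dn2^j$ sites. The latter sites form at most $u_j=6dn2^{-j(d-1)}$ cubes of
side $2^j$. The parent of each such cube contains a twisted bond, and so
contains a site of $D$. Levels with $u_j<1$ contribute nothing.

To specify $u\le u_j$ such cubes, list one site of $D$ in each parent, in
the order of a walk of length at most $2n$ from $x_0$ that covers $D$.
The increments are $du$ integers whose absolute values sum to at most $2n$.
There are at most $2^{du}\binom{2n+du}{du}$ such lists, over all $D$.
The cubes and their new values cost a further factor $(2^d|\cG_k|)^u$.
Multiply these bounds over all levels from $j$ upwards, and include the
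final constant value. For $u_j\ge1$, the pair $(\bg^{(j)},\bg^{(j+1)})$
then takes at most
\[
 \exp\big(K_k\,n\,2^{-j(d-1)}(j+1)\log p\big)
\]
values. Apply Eq.~(\ref{eq:tail}) to each value, with $n'=6dn2^j$ and
$s=\delta Nn/[2(j+1)^2]$. The probability is at most
$\exp[-c\delta^2(N/C)\,n2^{-j}(j+1)^{-4}]$.
Since $d\ge3$ and $N\gg C\log p$, this exponent is eventually more than
twice the preceding one, for all $j$ and $n$.
The relevant levels have $2^j\le\sqrt{6dn}$, so the sum over $j$ and $n$
tends to zero. Adding the increments over $j$ proves the lemma.
\end{pf}

\subsubsection{Sorting the overlaps}
For $m\in\mathbb R^p$, let $a_1\ge a_2\ge\cdots$ be the absolute values of
its coordinates. The \emph{gap} of $m$ is $\phi=a_1-a_2$. Its \emph{label}
is a vector $v\in\cE$ with $v\cdot m=a_1$.
For $k\ge2$, its \emph{$k$-sorting} is a matrix $g\in\cG_{2k}$ with
$(gm)^\mu=a_\mu$ for $\mu\le k$. We require that $g$ act only on the first
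$k$ coordinates and the $k$ largest ones. All choices are made by a fixed
rule.

\begin{lemma}\label{lem:sort}
Let $p\ge3k$, and let $g,g'$ be the $k$-sortings of $m,m'$. Then
\[
 gm\cdot g'm'-m\cdot m'\ \ge\ \phi\phi'\,\mathbf 1\{v\ne v'\}
 -2\sum_{k<\mu\le3k}a_\mu a'_\mu .
\]
\end{lemma}

\begin{pf}
Restrict all vectors to the first $k$ coordinates together with the $k$
largest of $m$ and of $m'$. These are at most $3k$ coordinates, and the left
side is unchanged. By the rearrangement inequality,
\[
 gm\cdot g'm'\ge\sum_{\mu\le k}a_\mu a'_\mu-\sum_{k<\mu\le3k}a_\mu a'_\mu .
\]
Write $m=\phi v+\tilde m$, and similarly for $m'$. The ordered absolute
values of $\tilde m$ are at most $a_2,a_2,a_3,\dots$. Therefore
\begin{align*}
 m\cdot m'&\le\phi\phi'\mathbf 1\{v=v'\}+\phi a_2'+\phi'a_2+a_2a_2'
 +\sum_{2\le\mu\le3k}a_\mu a'_\mu\\
 &=\sum_{\mu\le3k}a_\mu a'_\mu-\phi\phi'\mathbf 1\{v\ne v'\}.
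\end{align*}
Subtracting gives the claim.
\end{pf}

Sorting thus gains energy across a domain wall, unless the gap is small
there. The next lemma shows that a small gap next to a large one is costly
in the sorted network.
Let $r$ be the transposition of the first two coordinates, and put
$u=e_1-e_2$. A $k$-sorting $g$ of $m$ satisfies $u\cdot gm=\phi$.

\begin{lemma}\label{lem:dip}
For every $a>0$ there are $\psi(a)\in(0,a)$ and $c_a>0$ with the following
property. Fix $k$ and a site $x$. There is an event of high probability,
depending only on the disorder in $V_x$ and the adjacent columns, on which
the following holds for all $\bg\in\cG_k^\Lambda$.
Fix the spins outside $V_x$ so that $u\cdot g_ym_y\ge0$ for all neighbors
$y$ of $x$, and $u\cdot g_ym_y\ge a$ for one of them.
Obtain $\bg'$ from $\bg$ by replacing $g_x$ with $rg_x$. Then, with all sums
over the spins in $V_x$,
\[
 \sum_{u\cdot g_xm_x\le\psi(a)}e^{-\beta H^\bg}
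 \le e^{-c_aN}\Big(\sum e^{-\beta H^\bg}\sum e^{-\beta H^{\bg'}}\Big)^{1/2}.
\]
\end{lemma}

\begin{pf}
Split $V_x$ into $1/t$ parts of nearly equal size, with $t$ chosen below.
The event consists of Eq.~(\ref{eq:norm}) for the columns and pairs of
columns involved, Eq.~(\ref{eq:norm}) for each part $B=B'$, and the bounds
$Y_{xy}\le K/\sqrt C$ for the neighbors $y$. Put
\[
 \zeta_i=\tfrac12u\cdot g_x\xi_i\in\{0,\pm1\},\qquad
 \Sigma=\sum_{i\in V_x}\zeta_iS_i,\qquad
 \lambda=\beta\kappa\sum_{y\sim x}u\cdot g_ym_y\in[\beta\kappa a,\beta].
\]
Define $W$ by $e^{-\beta H^\bg}=We^{\lambda\Sigma}$.
We have $rm\cdot m'-m\cdot m'=-(u\cdot m)(u\cdot m')$. So
Eq.~(\ref{eq:twist}), applied to the twisted patterns, gives
$e^{-\beta H^{\bg'}}=We^{-\lambda\Sigma+o(N)}$.
The left side in the lemma is at most $e^{\beta\psi N/2}\sum W$.
As $\psi$ can be chosen small, it suffices to prove
\begin{equation}
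 \sum W\le e^{-3c_aN}
 \Big(\sum We^{\lambda\Sigma}\sum We^{-\lambda\Sigma}\Big)^{1/2}.
 \label{eq:CS}
\end{equation}

For $i$ in a part $B$, let
$z_i=\beta\sum_{j\notin B}J^\bg_{ij}S_j-\lambda\zeta_i$.
On our event,
$\|J^\bg-J\|_{V_x,V_y}\le\frac52N+4kNY_{xy}\le3N$ eventually.
Together with Eq.~(\ref{eq:norm}), this gives $\sum_{i\in V_x}|z_i|\le KN$
in every state, with $K$ independent of $t$ and $k$.
Every state therefore belongs to one of the $1/t$ events
$E_B=\{\sum_{i\in B}|z_i|\le KtN\}$. The event $E_B$ does not involve the
spins in $B$.
By Eq.~(\ref{eq:norm}), at least $3|B|/8$ neurons of $B$ have
$\zeta_i\ne0$. On $E_B$, at least $|B|/4$ of them also have $|z_i|\le9K$.

Fix spins outside $B$ that belong to $E_B$. Deleting the couplings inside
$B$ changes $\log W$ by at most $Kt^{3/2}N$, and then the sums over $B$
factorize. The identity
$\cosh(z+\lambda)\cosh(z-\lambda)=\cosh^2z+\sinh^2\lambda$ gives
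\[
 \sum_{S_B}W\le e^{(-c'_at+Kt^{3/2})N}
 \Big(\sum_{S_B}We^{\lambda\Sigma}\sum_{S_B}We^{-\lambda\Sigma}\Big)^{1/2},
\]
where $c_a'>0$ is independent of $t$ and $k$. Choose $t$ so that the
exponent is negative. Summing over the other spins of $V_x$ by the
Cauchy-Schwarz inequality, and then over $B$, yields Eq.~(\ref{eq:CS}).
\end{pf}

\subsubsection{The Peierls argument}
\emph{Step 1: two scales.}
Put $\eps_0=s_*/4$ and fix a power of two $\ell_0\ge\ell(\eps_0)$.
Dyadic cubes of side $\ell_0$ are called \emph{cells}.
Put $\eta_0=s_*/2$, $\eta_{j+1}=\psi(\eta_j)$ and $\eta=\eta_{d\ell_0}$.
Write $\phi_x$ for the gap of $m_x$.
A site $x$ is a \emph{dip} of level $j<d\ell_0$ if $\phi_x\le\eta_{j+1}$
and $\phi_y\ge\eta_j$ for some neighbor $y$.
A cell that is not $\eps_0$-impure contains a gap of at least $\eta_0$.
Following paths from that site, we see that
\begin{equation}
 \text{a cell containing a gap below $\eta$ is $\eps_0$-impure or contains
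 a dip.} \label{eq:cell}
\end{equation}
Let $c_0$ be the minimum of $c(\eps_0)$ and the constants $c_{\eta_j}$ of
Lemma~\ref{lem:dip}.

Next we choose, in this order, a small $\eps>0$, a power of two
$\ell\ge\max(\ell(\eps),\ell_0,2)$, a large integer $\rho$, and a small
$\delta>0$. The numbers $\ell_0$, $\eta$ and $c_0$ do not depend on these
choices. All twists below lie in $\cG_{2\cdot3^\rho}^\Lambda$.
We assume $L\ge2\ell$.

\emph{Step 2: contours.}
Dyadic cubes of side $\ell$ are called \emph{boxes}. Distances between
boxes are measured in the maximum norm in units of $\ell$. Boxes at distance
one \emph{touch}, and this relation defines connected sets of boxes.
Let $Q^+$ be the union of $Q$ and the boxes touching it.
A box $Q$ is \emph{$v$-correct} if $|m_x-s_*v|\le\eps$ for all but
$3\eps|Q^+|$ sites of $Q^+$. It is \emph{incorrect} if this fails for every
$v\in\cE$. For $\eps<\min(s_*/4,\,3^{-d}/6)$, the vector $v$ is unique, and
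touching correct boxes have the same $v$.

A \emph{contour} $\gamma$ is a connected component of the set of incorrect
boxes. Let $G$ be a component of the complement of $\gamma$.
The boxes of $G$ that touch $\gamma$ form a connected set, because the
cycles of the touching graph are generated by triangles \cite{Timar}.
These boxes are correct, so they share one vector $v_G$.

Fix a box $Q_0$. A \emph{candidate} of size $n$ is a connected set of $n$
boxes at distance at most $n$ from $Q_0$. There are at most $K^n$ of them.
In Steps 3 to 6 we prove that, uniformly in $L$ and $Q_0$,
\begin{equation}
 \E\big\langle\mathbf 1\{\text{some candidate is a contour}\}\big\rangle_0
 \to0 . \label{eq:goal}
\end{equation}

\emph{Step 3: good disorder.}
Call a box and its sites \emph{regular} if the following events all hold:
that of Lemma~\ref{lem:bulk} for the box with $\eps$ and for its cells with
$\eps_0$, and that of Lemma~\ref{lem:dip} for all its sites and all
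$a=\eta_j$. Regular sites have $|m_x|^2\le5/4$.
Regularity has high probability and a bounded range of dependence.

For a candidate $\gamma$, let $\bar\gamma$ consist of the boxes within
distance two of it. By a union bound, w.h.p.\ every candidate of size $n$
has at most $\delta n$ irregular boxes in $\bar\gamma$.
We also apply Lemma~\ref{lem:chain} with $x_0\in Q_0$. For $D$ we take the
sites of $\bar\gamma$ together with a shortest path to $x_0$, so that
$|D|\le K\ell^dn$.
Fix a disorder with all these properties and a candidate $\gamma$ of size
$n$. We estimate the weight of the states in which $\gamma$ is a contour.

\emph{Step 4: a contour contains many changes of label.}
Suppose first that $Q^+$ contains an $\eps$-impure box for at least $n/2$
boxes $Q\in\gamma$. Then $\bar\gamma$ contains at least $cn$ regular impure
boxes, no two of which touch. These boxes are conditionally independent
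given the other spins. By Lemma~\ref{lem:bulk}, such states have total Gibbs
probability at most $K^ne^{-c\,c(\eps)Nn}$.

In the remaining states, at least $n/2$ of the sets $Q^+$ contain no
$\eps$-impure box. In such a set no label occupies a fraction above
$1-2\eps$, since $Q$ is incorrect. So some union of label classes occupies a
fraction between $2\eps$ and $1-2\eps$.
The isoperimetric inequality in the rectangle $Q^+$ then gives at least
$c(\eps\ell^d)^{1-1/d}$ bonds whose ends have different labels.
We call such bonds \emph{mismatched}.
Consequently $U_0=\bigcup_{Q\in\gamma}Q^+$ contains at least
\begin{equation}
 \Theta=c\,\eps^{1-1/d}\ell^{d-1}n \label{eq:Theta}
\end{equation}
mismatched bonds. For small $\delta$, at least $\Theta/2$ of them join
regular sites. Let $\Theta'$ count the mismatched bonds in $U_0$ whose ends
are regular and have gaps at least $\eta$.
By Eq.~(\ref{eq:cell}), there is $c_1=c_1(d,\ell_0)>0$ such that one of the
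following holds.

(a) $\Theta'\ge\Theta/4$.

(b) $U_0$ contains at least $c_1\Theta$ regular $\eps_0$-impure cells, no
two of them adjacent.

(c) $U_0$ contains at least $c_1\Theta$ regular dips, no two of them
adjacent.

\emph{Step 5: the twist assigned to a state.}
For $1\le j<\ell$, let $U_j$ be the set of sites within distance $j$ of
$U_0$ in the maximum norm. The sets of bonds leaving the different $U_j$
are disjoint. They lie in boxes at distance two from $\gamma$.
Each such box lies in some component $G$, and is contained in $Q^+$ for a
$v_G$-correct box $Q$. Hence at most $K\eps\ell^dn$ sites of these boxes are
\emph{exceptional}, meaning that $|m_x-s_*v_G|>\eps$.
We can therefore choose $U=U_j$ so that at most $K\ell^{d-1}n$ bonds leave
$U$, and at most $K\eps\ell^{d-1}n$ of them have an exceptional end.

The intervals $(k,3k]$ for $k=3,9,\dots,3^\rho$ are disjoint. So for one
such $k$, the error terms of Lemma~\ref{lem:sort}, summed over the bonds
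between regular sites of $U$, total at most $K\ell^dn/\rho$.
For $x\in U$, let $g_x$ be the $k$-sorting of $m_x$.
For $x\notin U$ in the component $G$, let $g_x$ be a fixed element of
$\cG_2$ that maps $v_G$ to $e_1$. All twisted bonds lie in $\bar\gamma$.

We now bound the terms $g_xm_x\cdot g_ym_y-m_x\cdot m_y$ from below.
Outside $U$ they vanish. A bond with an irregular end contributes at least
$-8\cdot3^\rho$, because every coordinate of an overlap lies in $[-1,1]$.
For the other bonds inside $U$ we use Lemma~\ref{lem:sort}.
A bond between regular sites that leaves $U$ contributes at least $-5/2$.
If neither of its ends is exceptional, it contributes at least $-K\eps$,
because both scalar products are within $K\eps$ of $s_*^2$.
Equation (\ref{eq:twist}) and Lemma~\ref{lem:chain} now give
\begin{equation}
 H-H^\bg\ge N(\kappa\eta^2\Theta'-\Delta),\qquad
 \Delta=K\Big(\eps\ell^{d-1}+\frac{\ell^d}{\rho}+3^\rho\delta\ell^d\Big)n .
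 \label{eq:gain}
\end{equation}
Lemma~\ref{lem:chain} also gives $Z^{\bg'}\le e^{N\Delta}Z$ for every twist
$\bg'$ whose twisted bonds lie in $\bar\gamma$.
By the choice of $\rho$ and $\delta$, and by Eq.~(\ref{eq:Theta}), we can
arrange that
\begin{equation}
 \Delta\le K\eps^{1/d}\,\Theta . \label{eq:loss}
\end{equation}

\emph{Step 6: summing the weights.}
Classify the states by $\bg$, by the alternative in Step 4, and by the
chosen cells or the chosen dips and their levels.
The twist is determined by its values in $\bar\gamma$. So there are at most
$\exp(K_{\ell,\rho}\,n\log p)=e^{o(N)n}$ classes.
We bound the sum of $e^{-\beta H}$ over one class.

In case (a), Eq.~(\ref{eq:gain}) bounds it by
$e^{-\beta N(\kappa\eta^2\Theta/4-\Delta)}Z^\bg$.
In case (b), Lemma~\ref{lem:bulk} bounds it by $e^{-c_0c_1N\Theta}Z$.

In case (c), first use $e^{-\beta H}\le e^{\beta N\Delta}e^{-\beta H^\bg}$.
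Every chosen dip and all its neighbors lie in $U$, where
$u\cdot g_ym_y=\phi_y\ge0$. The conditions of Lemma~\ref{lem:dip} therefore
hold at each of these dips. Given the spins in the other columns, the
twisted weights factorize over the dips.
Apply Lemma~\ref{lem:dip} to each factor, and then the Cauchy-Schwarz
inequality to the sum over the other spins. The result is at most
\[
 e^{\beta N\Delta-c_0c_1N\Theta}\big(Z^\bg Z^{\bg'}\big)^{1/2},
\]
where $\bg'$ has $rg_x$ in place of $g_x$ at all chosen dips.

By Eq.~(\ref{eq:loss}), for small $\eps$ each of the three bounds is at most
$e^{-c_2N\Theta}Z$ with $c_2>0$. Since $\Theta$ is a fixed multiple of $n$,
summing over classes, candidates and $n$ proves Eq.~(\ref{eq:goal}).

\emph{Step 7: long-range order.}
Suppose that no contour contains $Q_0$ or $Q_1$ or separates them.
Then both boxes are correct with the same $v$. Indeed, along a path between
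them, the box before the first visit to a contour and the box after the last
visit lie in the same component $G$, and so are both $v_G$-correct.

A contour of size $n$ that contains one of the two boxes or separates them
is within distance $n$ of one of them. This is clear if $n\ge L/\ell$.
Otherwise the smallest rectangle of boxes containing the contour has a
connected complement, so it must contain $Q_0$ or $Q_1$.

By Eq.~(\ref{eq:goal}), any two boxes are thus correct with a common $v$,
with mean probability $1-o(1)$. Average over $Q_1$ and use Markov's
inequality. With mean probability $1-o(1)$, some $v$ satisfies
$|m_x-s_*v|\le\eps$ at all but $K\eps|\Lambda|$ sites.
Since $\eps$ can be arbitrarily small, this is the statement at $h=0$ in
Theorem~\ref{th:main}.

Finally, let $0<s<s_*$, and fix $N,C,p$ far enough along the sequence.
For all large $L$, the event $\max_vv\cdot M\ge s$ has mean probability at
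least $1/2$. By symmetry, the event $M^1\ge s$ has mean probability at least
$1/(4p)$. So with probability at least $1/(8p)$ over the disorder,
\[
 \log Z_h-\log Z\ge\beta hsN|\Lambda|-\log(8p).
\]
At fixed $N,C,p,h$, the left side has variance $O(|\Lambda|)$ by bounded
differences. Its mean is therefore at least
$\beta hsN|\Lambda|-O(|\Lambda|^{1/2})$.
Convexity in $h$ gives $\liminf_L\E\langle M^1\rangle_h\ge s$ for every
$h>0$. Hence $m_R\ge s$. Together with Eq.~(\ref{eq:upper}), this completes
the proof of Theorem~\ref{th:main}.

\subsection{The case of Gaussian patterns}\label{sec:gauss}
We prove Theorem~\ref{th:gauss} by adapting the spin-wave argument of
Aizenman and Wehr \cite{AW}. At first $N$, $C$ and $p\ge2$ are fixed, and the
constants in $O(\cdot)$ may depend on them. Define
\[
 I^\mu=\frac1{CN|\Lambda|}\sum_{i,j}
 \E\langle A_{ij}\xi_i^\mu\xi_j^\mu S_iS_j\rangle_h .
\]

Let $Q$ be a dyadic cube of side $\ell$. Choose $\tau_x\in[0,1]$ equal to
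one on $Q$ and its neighbors, supported on $O(\ell^d)$ sites, and changing
by at most $1/\ell$ along each bond.
Rotate $(\xi_i^1,\xi_i^2)$ by the angle $\theta\tau_x$ for $i\in V_x$.
Let $G(\theta)$ be the conditional mean of the resulting $\log Z_h$, given
the patterns in $Q$. By rotation invariance, $G(\theta)$ is $G(0)$ evaluated
at the patterns of $Q$ rotated by $\theta$. In particular $G$ has period
$2\pi$.

The second derivative of a logarithmic partition function is a variance plus
the thermal average of the second derivative of the exponent.
Hence $G''\ge-\Omega$, where $\Omega$ is independent of $\theta$ and has
$L^2$ norm $O(\ell^{d-2}+h\ell^d)$. Expanding around the maximum of $G$
gives $|G(0)-G(\pi/2)|\le\pi^2\Omega/2$.

Let $\Xi$ be the sum of $(\xi_i^1)^2-(\xi_i^2)^2$ over the neurons of $Q$.
It changes sign under a quarter turn, so
\[
 2\,\E[\Xi\log Z_h]=\E\big[\Xi\,(G(0)-G(\pi/2))\big]
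 =O\big(\ell^{d/2}(\ell^{d-2}+h\ell^d)\big).
\]
Integrate by parts on the left and sum over the cubes tiling $\Lambda$.
This gives $|I^1-I^2|=O(\ell^{d/2-2}+h\ell^{d/2})$, and the same bound for
every $|I^1-I^\mu|$. Also
$\sum_\mu I^\mu\le\E|\xi_i\cdot\xi_j|\le\sqrt p$ for $i\ne j$.
Let $L\to\infty$, then $h\downarrow0$, and then $\ell\to\infty$.
For $d\le3$, the upper limit of $I^1$ is at most $p^{-1/2}$.

Now replace $A_{ij}$ by $\pi_{ij}$ in $I^1$. Equation (\ref{eq:Y}) gives
$\E Y_{xy}\le K/\sqrt C$. This also holds for $x=y$, by treating $i<j$ and
$i>j$ separately. Truncating $|\xi_i^1|$ at a level $a$, we see that the
replacement costs at most
\[
 Ka^2/\sqrt C+K\,\E\big[|\xi^1|\,\mathbf 1\{|\xi^1|>a\}\big].
\]
With $a=C^{1/8}$ this is $o(1)$ in the limit (\ref{eq:limit}), uniformly in
$L$ and $h$.
Up to errors $K/L$ and $K/N$, what remains is
$|\Lambda|^{-1}\E\langle\sum w'_{xy}m_x^1m_y^1\rangle_h$, with $w'$ defined
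for $Q=\Lambda$. Since $w'\ge0$ has row sums one, this is at least
$\E\langle(M^1)^2\rangle_h$. Hence $m_R^2\le p^{-1/2}+o(1)$, which proves
Theorem~\ref{th:gauss}.

\section{Conclusion}\label{sec:concl}
For a lattice of sparsely wired columns in dimension $d\ge3$, storing
independent binary patterns, we have found the equilibrium retrieval phase
in the limit (\ref{eq:limit}). At positive temperature it is the region
$\alpha<1$, $T<1$.
The capacity is thus proportional to the connectivity, with the constant
predicted in \cite{WS} for a network with no geometry.
The retrieval boundary below the point $\alpha=T=1$ is vertical.
The strong restriction by spatial structure proposed in \cite{Koyama} does
not occur in these networks. It does occur for Gaussian patterns, whose
overlap tends to zero at every positive load in three dimensions.

The assumption $d\ge3$ is needed for Lemma~\ref{lem:chain}, whose estimate
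is the Imry-Ma comparison of surface energy with random-field fluctuations.
The bound $\kappa\le1/(4d)$ makes $w'$ positive semidefinite, as required
for Eq.~(\ref{eq:guerra}).

Several questions are not settled here. For $\alpha\ge1$ we prove that the
overlap tends to zero, but not that it vanishes at finite $C$.
We do not treat $T=0$, retrieval dynamics, or the spatially correlated
patterns of \cite{NWS,Koyama}.
Theorem~\ref{th:main} suggests that the nearest-neighbor model with one
neuron per site has capacity $(1+o(1))\,2d$ as $d\to\infty$. Our proof uses
large columns and does not cover that model.

\end{document}
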